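# Mutiny in Wonderland: Liquid Democracy has Coalitional Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the liquid democracy game can resist coalitions whose members pool their utility. With independent mixed strategies, the gain of every coalition can be held to a factor $4$, and no smaller factor can be guaranteed. We determine the exact trade-off between this factor, rationality and social welfare. Our main result is that, with a public lottery over delegation graphs, the optimal factor is exactly $1+\sqrt2$. For any larger factor, such a lottery can be computed in polynomial time.

## 1 Introduction

In liquid democracy an agent may hand her vote to a proxy, who may hand it on again. Noel, Suzuki and Vetta [16] evaluate the resulting game by two criteria: how much one agent gains by deviating, and how far the social welfare falls short of the optimum. They prove that both can be held to a factor $2$ simultaneously.

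These criteria are the two extremes of a single requirement. The first says that a coalition of one agent cannot more than double its total utility. The second says the same of the coalition of all agents. But liquid democracy is practised inside political parties, where the natural threat comes from the coalitions in between. A faction can ask one of its members to study an issue and vote, and then compensate her for the trouble.

So, can one solution protect against every coalition at once, and with what factor? We answer this exactly, both when the agents randomize independently and when the platform may hold a lottery.

### 1.1 Background

Delegation games were studied by Bloembergen et al. [4] and Escoffier et al. [8]. We use the model of Noel et al. [16], who show that there is always an $\epsilon$-Nash equilibrium with welfare at least $\epsilon\cdot\mathrm{OPT}$, and that this is tight. Their *narcissistic-avaricious* algorithm can give each agent a quarter of her highest utility. This implicitly bounds the gain of any coalition by a factor $4$, the best earlier bound we know of. Later work treats fractional delegation [2] and uncertain participation [5]. The equilibria in all these papers concern unilateral deviations.

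Coalitional deviations go back to Aumann's strong equilibrium [1]. See [12] for correlated play and [9] for multiplicative approximations. Coalitions that maximize the sum of their payoffs appear in Hayrapetyan et al. [10], and Liu et al. [11] study the complexity of minimizing coalitional gains in general games.

We borrow four ideas:

- requiring selected agents to vote with probability $\epsilon$ [16];
- Bird's exchange argument for spanning tree games [3] (see [6] for arborescences);
- splitting a tree into stars by the parity of its levels [15];
- Warner's randomized response [17].

### 1.2 Contributions

Call a solution *$\alpha$-cohesive* if every coalition receives at least an $\alpha$ fraction of the total utility it could obtain by deviating, even after seeing what everyone else does. Formal definitions are in Section 2. There we show that the equilibrium constructed in [16] can have arbitrarily poor cohesion. However, cohesion can be added at no cost to either of its guarantees.

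**Theorem 1.** *For every $\epsilon\in[0,1]$, every instance has an $\epsilon$-Nash equilibrium that has welfare at least $\epsilon\cdot\mathrm{OPT}$ and is $\epsilon(1-\epsilon)$-cohesive.*

The three guarantees are jointly tight. This holds even for *weak* cohesion, where a coalition must choose its deviation in advance.

**Theorem 2.** *For every $\gamma>0$ there is an instance with the following property. If an $\epsilon$-Nash equilibrium has welfare $w\cdot\mathrm{OPT}$ and is weakly $\alpha$-cohesive, then some $p\in[0,\epsilon]$ satisfies $w\le p+\gamma$ and $\alpha\le p(1-p)+\gamma$.*

Letting $\gamma\to0$, mixed strategies can guarantee a triple $(\epsilon,w,\alpha)\in[0,1]^3$ if and only if $p(1-p)\ge\alpha$ for some $p$ with $w\le p\le\epsilon$.

Our main result is that a public lottery breaks the barrier of $\frac14$. Here *$\epsilon$-stable* means that each agent obtains a $1-\epsilon$ fraction of what she could get by best responding to the announced outcome.

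**Theorem 3.** *For every $\epsilon\in[\frac12,2-\sqrt2]$, every instance has a lottery that is $\epsilon$-stable and $\frac1{3-\epsilon}$-cohesive.*

**Theorem 4.** *For every $\gamma>0$ there is a four-agent instance in which every weakly $\epsilon$-stable, weakly $\alpha$-cohesive lottery with welfare $w\cdot\mathrm{OPT}$ satisfies $2\alpha+(1-\epsilon)w\le1+\gamma$.*

The grand coalition forces $w\ge\alpha$, so Theorem 3 is tight throughout its range. The singleton coalitions let us take $\epsilon=1-\alpha$ in Theorem 4, which gives $2\alpha+\alpha^2\le1+\gamma$. Setting $\epsilon=\frac12$ in Theorem 1 and $\epsilon=2-\sqrt2$ in Theorem 3 now yields both optimal constants.

**Corollary 5.** *The largest cohesion attainable in every instance is $\frac14$ for mixed strategies and $\sqrt2-1=\frac1{1+\sqrt2}$ for lotteries.*

Section 5 shows that, for rational $\epsilon$, a lottery as in Theorem 3 can be computed in polynomial time.

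## 2 A Model of Collusion in Liquid Democracy

### 2.1 The Liquid Democracy Game

The agents are $V=\{1,\dots,n\}$. In a pure profile $\mathbf x$ each agent votes, abstains, or delegates to another agent. If the chain of delegations from $i$ ends at a voter $j$, then $j$ is the *guru* of $i$ and $u_i(\mathbf x)=u_{ij}\in[0,1]$. A voter is her own guru. If the chain reaches a cycle or an abstainer, then $u_i(\mathbf x)=0$.

The welfare of $\mathbf x$ is $\sum_iu_i(\mathbf x)$, and its maximum is $\mathrm{OPT}$. For $S\subseteq V$ we write
$$m_i(S)=\max_{j\in S}u_{ij},\qquad m_i(\emptyset)=0 .$$

### 2.2 Lotteries and Coalitions

A *lottery* is a random pure profile $X$, and its welfare is its expected welfare. A mixed profile $\mathbf x$ is a lottery with independent coordinates. In that case $u_i(\mathbf x)$ denotes expected utility.

A lottery is *$\alpha$-cohesive* if every coalition $C\subseteq V$ satisfies
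$$\mathbb E\sum_{i\in C}u_i(X)\ \ge\ \alpha\cdot\mathbb E\max_{\mathbf y_C}\sum_{i\in C}u_i(\mathbf y_C,X_{-C}), \tag{1}$$
where $\mathbf y_C$ ranges over the pure strategies of $C$. It is *$\epsilon$-stable* if (1) holds with $\alpha=1-\epsilon$ for every singleton. The *weak* versions of both notions take the maximum outside the expectation. An *$\epsilon$-Nash equilibrium* is a weakly $\epsilon$-stable mixed profile.

Our cohesion guarantees hold in the strong sense (1), whereas our tight examples use only the weak one. Thus Corollary 5 does not depend on what a coalition learns before it deviates.

### 2.3 A Four-Agent Mutiny

For $\delta\in(0,\frac12]$, let $I_\delta$ be the instance whose only non-zero utilities are
$$u_{43}=1,\qquad u_{32}=\delta,\qquad u_{21}=\delta^2,\qquad u_{13}=\delta^3 .$$
Given a lottery, let $h_k$ be the probability that agent $k$ has positive utility.

**Lemma 6.** *Every weakly $\alpha$-cohesive lottery for $I_\delta$ has $h_2,h_3,h_4\ge\alpha-\delta$.*

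*Proof.* The pair $\{k-1,k\}$ can secure $\delta^{4-k}$ by having $k-1$ vote and $k$ delegate to her. Under the lottery it receives at most $\delta^{4-k}(h_k+\delta)$. ∎

No pure profile satisfies both agents $3$ and $4$. So none is more than $\delta$-cohesive, and randomness is essential.

The equilibrium of [16] fares no better. For $\epsilon>0$, it makes the optimal gurus $1$ and $3$ vote with probability at least $\epsilon$, while the others best respond. Agent $2$ then never votes, so $h_3=0$.

## 3 The Cohesion of Approximate Nash Equilibria

The example shows that the optimal gurus may not be the only agents who must be made to vote. We choose these *conscripts* with a potential function.

### 3.1 An Optimal Set of Conscripts

Fix $\epsilon\in[0,1]$. For $F\subseteq V$, let $c_i(F)=\max\{u_{ii},\,\epsilon\, m_i(F)\}$ and
$$\phi_i(F)=\begin{cases}\epsilon u_{ii}+(1-\epsilon)c_i(F)&\text{if } i\in F,\\ c_i(F)&\text{if } i\notin F.\end{cases}$$
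From now on, let $F$ be an inclusion-maximal maximizer of $\Phi=\sum_i\phi_i$.

**Lemma 7.** *The set $F$ has the following properties.*

*(a) $\Phi(F)\ge\epsilon\cdot\mathrm{OPT}$.*

*(b) $c_j(F)>u_{jj}$ for every $j\notin F$.*

*(c) $\sum_{i\in C}\phi_i(F)\ge\epsilon(1-\epsilon)\sum_{i\in C}m_i(F\cup C)$ for every $C\subseteq V$.*

*Proof.* Let $D^*$ be the set of gurus of an optimal pure profile $\mathbf x^*$. Then $\phi_i(D^*)\ge\epsilon\,u_i(\mathbf x^*)$ for every $i$, which gives (a).

Adding agents other than $i$ to a set cannot decrease $\phi_i$. If $j\notin F$ had $c_j(F)=u_{jj}$, then adding $j$ would not change $\phi_j$ either. This contradicts the maximality of $F$, so (b) holds.

Finally, $\Phi(F)\ge\Phi(F\cup C)$, while $\phi_i(F)\le\phi_i(F\cup C)$ for all $i\notin C$. Hence
$$\sum_{i\in C}\phi_i(F)\ \ge\ \sum_{i\in C}\phi_i(F\cup C)\ \ge\ (1-\epsilon)\,\epsilon\sum_{i\in C}m_i(F\cup C).\qquad∎$$

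### 3.2 A Stable Solution

*Proof of Theorem 1.* Consider the finite game in which the choice of each agent in $F$ is replaced by "vote", independently with probability $\epsilon$. It has a mixed Nash equilibrium [14]. Let $\mathbf x$ be the mixed profile that results after the replacements, and let $\beta_i$ be the value of a best response to $\mathbf x_{-i}$ in the original game. Then
$$u_i(\mathbf x)=\epsilon u_{ii}+(1-\epsilon)\beta_i\quad(i\in F),\qquad\quad u_i(\mathbf x)=\beta_i\quad(i\notin F).$$
So $\mathbf x$ is an $\epsilon$-Nash equilibrium.

Agent $i$ can vote, or delegate directly to a conscript, so $\beta_i\ge c_i(F)$. Thus $u_i(\mathbf x)\ge\phi_i(F)$, and Lemma 7(a) gives the welfare guarantee.

By Lemma 7(b), voting is not a best response for any agent outside $F$, so these agents never vote. Consequently, however a coalition $C$ deviates, every guru lies in $F\cup C$. Each member $i$ then receives at most $m_i(F\cup C)$, and Lemma 7(c) gives (1) with $\alpha=\epsilon(1-\epsilon)$. ∎

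### 3.3 A Tight Example

*Proof of Theorem 2.* Let $\delta=\min\{\frac12,\frac\gamma3\}$, take $n\ge2+1/\delta$, and set $\lambda_k=\delta^{n-k}$. The non-zero utilities are
$$u_{11}=\lambda_1,\qquad u_{k,k-1}=\lambda_k\quad(k\ge2),\qquad u_{k1}=\delta\lambda_k\quad(k\ge3).$$
Let $\mathbf x$ be as in the theorem, and let $p_k$ be the probability that $k$ votes. Agent $k\ge2$ has guru $k-1$ only if $k-1$ votes and $k$ does not. By independence,
$$u_k(\mathbf x)\le\lambda_k\big((1-p_k)p_{k-1}+\delta\big). \tag{2}$$

Take the largest $k\in\{2,\dots,n-1\}$ with $p_{k-1}\le p_k+\delta$. It exists, since otherwise $p_1>p_{n-1}+(n-2)\delta\ge1$. Set $p=p_k$. By the choice of $k$, we have $p\ge p_{n-1}$.

First we show $p\le\epsilon$. If $p_1=0$, then agent $1$ receives nothing although voting gives her $\lambda_1$, so $\epsilon=1$. Otherwise agent $k$ has a best response of value $\beta_k>0$. As $u_{kk}=0$, her utility is at most $(1-p)\beta_k$, and so $p\le\epsilon$.

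Next, $\mathrm{OPT}\ge1$. Applying (2) to agent $n$ gives
$$w\ \le\ p_{n-1}+\delta+\sum_{j<n}\lambda_j\ \le\ p+3\delta .$$

Finally, the pair $\{k-1,k\}$ can secure $\lambda_k$, and $u_{k-1}(\mathbf x)\le\delta\lambda_k$. So (2) gives
$$\alpha\ \le\ (1-p)(p+\delta)+2\delta\ \le\ p(1-p)+3\delta.\qquad∎$$

## 4 The Cohesion of Public Lotteries

We prove Theorem 3 in three steps. We first replace the $2^n$ coalition constraints by one constraint per agent. We then build a random set of voters, and finally check that it meets these constraints.

### 4.1 An Optimal Delegation Forest

A *forest* is a map $\pi:V\to V$ whose only cycles are loops. We call $\pi(i)$ the *parent* of $i$, and we call $i$ a *root* if $\pi(i)=i$. Fix a forest that maximizes $\sum_iu_{i,\pi(i)}$, and put $b_i=u_{i,\pi(i)}$. This objective values each agent's parent, rather than her guru. Let $T_i$ consist of $i$ and her descendants.

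Part (b) of the next lemma adapts Bird's argument [3].

**Lemma 8.** *(a) If $u_{ij}>b_i$ then $j\in T_i\setminus\{i\}$. In particular, $u_{ii}\le b_i$.*

*(b) Let $\mathbf x$ be a pure profile with set of voters $G$. For every coalition $C$ and deviation $\mathbf y_C$,*
$$\sum_{i\in C}u_i(\mathbf y_C,\mathbf x_{-C})\ \le\ \sum_{i\in C}\max\{b_i,m_i(G)\}.$$

*Proof.* If $j\notin T_i\setminus\{i\}$, then resetting $\pi(i)$ to $j$ gives another forest. So (a) follows from optimality.

For (b), let $C'$ be the set of members of $C$ whose guru $g(i)$ after the deviation lies in $C$. These gurus themselves belong to $C'$. Reset $\pi(i)$ to $g(i)$ for all $i\in C'$. Every cycle that meets $C'$ is now a loop, so the result is a forest. By optimality, $\sum_{i\in C'}u_{i,g(i)}\le\sum_{i\in C'}b_i$. Every other member of $C$ has a guru in $G$ or none at all. ∎

It therefore suffices to give each agent an $\alpha$ fraction of $\mathbb E\max\{b_i,m_i(G)\}$, where $G$ is the random set of voters.

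The term $b_i$ alone is easy: letting a fair coin decide whether the odd or the even levels vote gives each agent at least $b_i/2$. The difficulty is the term $m_i(G)$. An agent may greatly prefer one of her grandchildren to her parent, and under this coin she must vote whenever that grandchild does.

### 4.2 A Duty Roster

Let $\rho=1-\epsilon\in[\sqrt2-1,\frac12]$, and define
$$p=\frac1{2+\rho},\qquad s=1-\rho,\qquad t=\frac{\rho}{1+\rho},\qquad r=\frac ts=\frac{\rho}{1-\rho^2}.$$
Then $\frac25\le p\le\rho$ and $r<1$. Direct substitution gives
$$p(1-s)=(1-p)t=\rho p=1-2p,\qquad ps+(1-p)t=p. \tag{3}$$
Since $(1-\rho^2)(1+\rho)=1+\rho(1-\rho-\rho^2)\ge1$, we also have
$$t=rs\le s,\qquad r(1-t)\le1-s\le1-t. \tag{4}$$

Give each agent a *favourite* $f(i)\in\arg\max_ju_{ij}$, choosing $f(i)=\pi(i)$ when possible. Call $i$ *restless* if $f(i)\ne\pi(i)$. By Lemma 8(a), a restless agent has $f(i)\in T_i\setminus\{i\}$.

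A *captain* is an agent who is a root or is restless. The *crew* of a captain $\ell$ consists of the agents whose path to the root has $\ell$ as its first captain. It includes $\ell$ herself.

**Lemma 9.** *For every captain $\ell$ there is a random set $D\subseteq T_\ell$ such that:*

*(a) $\mathbb P(i\in D)=p$ for every $i\in T_\ell$;*

*(b) $\mathbb P\big(i\notin D,\ D\text{ meets }\{\pi(i),f(i)\}\big)\ge p$ for every $i\in T_\ell\setminus\{\ell\}$;*

*(c) $\mathbb P(i\notin D,\ D\text{ meets }J)\ge\rho\cdot\mathbb P(D\text{ meets }J)$ for every captain $i\in T_\ell$ and every $J\subseteq T_i\setminus\{i\}$.*

*Proof.* We use induction on $|T_\ell|$. The set $T_\ell$ is the disjoint union of the crew of $\ell$ and some *hanging subtrees* $T_k$, possibly none. Each such $k$ is restless and has her parent in the crew.

*Step 1: the crew.* Call a crew member other than $\ell$ *odd* or *even* according to her distance from $\ell$. Draw a *phase* $\omega$ as follows.

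| Phase | Crew members placed in $D$ | Probability |
|---|---|---|
| 1 | $\ell$ and the even members | $ps$ |
| 2 | $\ell$ alone | $p(1-s)$ |
| 3 | the even members | $(1-p)t$ |
| 4 | the odd members | $(1-p)(1-t)=p$ |

By (3), each crew member lies in $D$ with probability $p$. No member other than $\ell$ lies in $D$ together with her parent. So (a) and (b) hold in the crew.

*Step 2: the hanging subtrees.* We attach these one at a time. Let $\mu$ be the law on subsets of $T_k$ given by induction. Let $N$ be the event that neither $k$ nor $f(k)$ is chosen. Properties (a) and (c), with $J=\{f(k)\}$, give
$$\mu(N)\le1-p-\rho p=p .$$
Let $\nu'$ be $\mu$ conditioned on the complement of $N$. Then $\mu\ge(1-p)\nu'$ pointwise, so $\mu=p\nu+(1-p)\nu'$ for some probability law $\nu$. Define
$$\mu^1=s\nu+(1-s)\nu',\qquad\mu^0=t\nu+(1-t)\nu'.$$
Using fresh randomness, draw $D\cap T_k$ from $\mu^1$ if $\pi(k)\in D$, and from $\mu^0$ otherwise.

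By (3), the unconditional law of $D\cap T_k$ is $p\mu^1+(1-p)\mu^0=\mu$. So everything that induction guarantees inside $T_k$ is preserved. Moreover, $\nu'(N)=0$, so
$$\mathbb P\big(k,f(k),\pi(k)\notin D\big)=(1-p)\mu^0(N)\le(1-p)t=1-2p.$$
Subtracting this from $\mathbb P(k\notin D)=1-p$ proves (b) for $k$.

*Step 3: the subtrees reveal little about the phase.* Fix $J\subseteq T_\ell\setminus\{\ell\}$. Let $q(\omega)$ be the probability, given phase $\omega$, that $D$ meets $J$ within the subtrees attached so far. We claim that
$$q(\omega)\ge r\cdot q(\omega')\qquad\text{for all phases }\omega,\omega'. \tag{5}$$
Initially $q=0$. By (4), we have $\mu^0\ge r\mu^1$ and $\mu^1\ge r\mu^0$ pointwise. Hence the conditional probability $z(\omega)$ that $D$ meets $J$ in a newly attached subtree also satisfies (5).

The attachment replaces $q$ by $H(q,z)=q+z-qz$. The function $H$ is non-decreasing in each argument on $[0,1]^2$, and $H(rq,rz)\ge rH(q,z)$. So (5) is maintained.

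*Step 4: property (c) for $\ell$.* Let $E$ be the event that $D$ meets $J$. If $J$ contains an odd member of the crew, then phase 4 gives
$$\mathbb P(E,\ \ell\notin D)\ \ge\ p\ \ge\ \mathbb P(E,\ \ell\in D).$$
This suffices because $\rho\le\frac12$.

Otherwise, let $\bar q=\max_\omega q(\omega)$. By (5), every $q(\omega)$ lies in $[r\bar q,\bar q]$. We claim that
$$\mathbb P(E\mid\ell\notin D)\ge r\cdot\mathbb P(E\mid\ell\in D). \tag{6}$$
This is immediate if $J$ contains no crew member. If $J$ contains an even member, then (4) gives
$$\mathbb P(E\mid\ell\notin D)\ \ge\ t+(1-t)r\bar q\ \ge\ r\big(s+(1-s)\bar q\big)\ \ge\ r\cdot\mathbb P(E\mid\ell\in D).$$
Since $r(1-p)/p=\rho/(1-\rho)$, inequality (6) says that
$$(1-\rho)\,\mathbb P(E,\ \ell\notin D)\ \ge\ \rho\,\mathbb P(E,\ \ell\in D).$$
This is (c). ∎

### 4.3 Coalitional Guarantees for Liquid Democracy

Apply Lemma 9 to every root, and let $D$ be the union of the resulting sets, coupled in any way. Define
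$$G=D\cup\{i:\ i\text{ is a root and }u_{ii}\ge m_i(D)\}.$$
The set $G$ is never empty. In our lottery $X$, the agents of $G$ vote and every other agent delegates to her most preferred member of $G$. The realized utility $U_i$ is thus $u_{ii}$ if $i\in G$, and $m_i(G)$ otherwise.

**Lemma 10.** *Every agent $i$ satisfies*
$$\mathbb E\,U_i\ge p\cdot\mathbb E\max\{b_i,m_i(G)\}\qquad\text{and}\qquad\mathbb E\,U_i\ge\rho\cdot\mathbb E\max\{u_{ii},m_i(G)\}. \tag{7}$$

*Proof.* A non-negative random variable $Y$ has $\mathbb EY=\int_0^\infty\mathbb P(Y>\theta)\,d\theta$. So it suffices to compare the probabilities of exceeding each threshold $\theta\ge0$. Let $J=\{j:u_{ij}>\theta\}$. There are three cases.

First, suppose $\theta\ge b_i$. By Lemma 8(a), $J\subseteq T_i\setminus\{i\}$, so $J$ contains no root. Hence each maximum in (7) exceeds $\theta$ exactly when $D$ meets $J$. We may assume $J\ne\emptyset$, so $i$ is restless and therefore a captain. If $i\notin D$ and $D$ meets $J$, then $m_i(D)>\theta\ge u_{ii}$, so $i\notin G$ and $U_i>\theta$. By Lemma 9(c),
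$$\mathbb P(U_i>\theta)\ge\rho\cdot\mathbb P(D\text{ meets }J).$$
Both comparisons follow, as $\rho\ge p$.

Second, suppose $\theta<b_i$ and $i$ is a root. The definition of $G$ ensures that $U_i\ge u_{ii}=b_i>\theta$ always.

Third, suppose $\theta<b_i$ and $i$ is not a root. Then $i\in G$ exactly when $i\in D$, and $J$ contains $\pi(i)$ and $f(i)$. By Lemma 9(b),
$$\mathbb P(U_i>\theta)\ \ge\ a:=\mathbb P(i\notin G,\ G\text{ meets }J)\ \ge\ p .$$
This gives the first comparison. For the second, if $i\in J$ then $\mathbb P(U_i>\theta)=a+p\ge\frac45\ge\rho$. If $i\notin J$, then the second maximum exceeds $\theta$ only when $G$ meets $J$. That has probability at most $a+p\le2a\le a/\rho$. ∎

*Proof of Theorem 3.* Sum the first inequality of (7) over a coalition, and apply Lemma 8(b) to each outcome of $X$. This gives (1) with $\alpha=p=\frac1{3-\epsilon}$.

A lone deviator $i$ obtains at most $\max\{u_{ii},m_i(G)\}$. So the second inequality of (7) gives $\epsilon$-stability. ∎

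### 4.4 A Tight Example

*Proof of Theorem 4.* Take the instance $I_\delta$ with $\delta=\min\{\frac12,\frac\gamma4\}$. Let $p_3$ be the probability that agent $3$ votes. The welfare is at most $p_3+2\delta$ and $\mathrm{OPT}\ge1$, so $p_3\ge w-2\delta$.

By always delegating to agent $3$, agent $1$ would have positive utility with probability $p_3$. Hence $h_1\ge(1-\epsilon)(w-2\delta)$.

An agent of the triangle $1\to3\to2\to1$ has positive utility only if her successor votes and she does not. No two of these three events can occur together. With Lemma 6, this gives
$$1\ \ge\ h_1+h_2+h_3\ \ge\ (1-\epsilon)w+2\alpha-4\delta.\qquad∎$$

## 5 Extensions and Computational Complexity

### 5.1 Model Extensions

- *No Side Payments.* If a deviation improves every member by more than a factor $1/\alpha$, then it improves their sum by more than that factor. So every instance has a lottery that is a $(1+\sqrt2)$-approximate strong equilibrium. We do not claim that this constant is optimal when side payments are forbidden.
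- *Weighted Voters.* Suppose utilities are added using fixed positive weights. Rescaling each row of $(u_{ij})$ shows that Theorems 1 and 3 still hold, with a solution that depends on the weights.
- *Private Recommendations.* The platform could tell each agent only her own action. This does not improve the worst-case guarantee. Theorem 4 uses only deviations that are fixed in advance, as in a coarse correlated equilibrium [13].

### 5.2 Computational Aspects

As described, the lottery may have exponentially many outcomes. However, it needs neither a fixed point nor a welfare-optimal profile, and its support can be pruned as it is built.

**Theorem 11.** *For rational utilities and rational $\epsilon\in[\frac12,2-\sqrt2]$, an $\epsilon$-stable, $\frac1{3-\epsilon}$-cohesive lottery with at most $2n+1$ outcomes can be computed in polynomial time.*

*Proof.* Replace each loop $(i,i)$ by an arc of weight $u_{ii}$ to a dummy vertex. An optimal forest is then a maximum weight spanning arborescence, which can be found in polynomial time [7].

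Our proofs use Lemma 9(c) for a captain $i$ only when $J=\{f(i)\}$ with $i$ restless, or when $J=\{j:u_{ij}>\theta\}$ with $\theta\ge b_i$. Call these $O(n)$ sets *relevant* for $i$.

Run the construction of Lemma 9, storing the current law as a list of atoms $(\omega,D)$ with their probabilities. After an attachment, the rest of the argument needs only:

- the prescribed probabilities of the four phases;
- properties (a) and (b) for the agents placed so far;
- property (c) for the relevant sets of the captains in the attached subtrees;
- inequality (5) for the relevant sets of $\ell$.

The phase probabilities are fixed and positive. So these are $O(n^2)$ linear constraints on the probabilities of the atoms, and each coefficient is one of a fixed list of rational functions of $\rho$.

Use linear programming to replace the current law by a basic feasible solution over the same atoms. It has $O(n^2)$ non-zero entries. Its bit length is polynomial in $n$ and the bit length of $\epsilon$, regardless of earlier steps. Each attachment therefore creates $O(n^4)$ atoms before pruning, and there are fewer than $n$ attachments. Combine the trees of the forest in the same manner, taking one product at a time and pruning subject to (a), (b) and the relevant cases of (c).

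The resulting lottery satisfies the $2n$ linear inequalities (7). A basic feasible solution of these inequalities, with total probability one, has at most $2n+1$ outcomes. The proof of Theorem 3 applies to it unchanged. ∎

Taking $\epsilon$ close to $2-\sqrt2$ gives any cohesion below $\sqrt2-1$ in polynomial time.

Two questions remain open. The first is the exact trade-off for weakly $\epsilon$-stable lotteries when $\epsilon<\frac12$. The second is the optimal factor when a mutiny must benefit each of its members without side payments.
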